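# Optimal weights and thresholds for weighted $\ell_1$ optimization with inhomogeneous measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** For i.i.d. measurements, Tanaka and Raymond found that optimally weighted $\ell_1$ minimization needs $\sum_i\alpha(\rho_i)$ observations, where $\rho_i$ is the probability that component $i$ is non-zero. We prove that this law holds component by component, for deterministic matrices with an incoherent column scaling. Explicit weights succeed if every leverage score exceeds $\alpha(\rho_i)$, and all weights fail if every leverage score is below it. Optimizing the scaling gives a rank condition, of which the i.i.d. threshold is the simplest case.

## I. Introduction

In compressed sensing a sparse source $\mathbf x^0\in\mathbb R^N$ is to be recovered from $M$ observations $\mathbf y=A\mathbf x^0$. When some components are known to be non-zero more often than others, a natural estimate is given by weighted $\ell_1$ (w-$\ell_1$) minimization,
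$$\min_{\mathbf x}\sum_i w_i|x_i|\quad\text{subject to}\quad A\mathbf x=\mathbf y .\tag{1}$$

Tanaka and Raymond [1] studied (1) by the replica method, for matrices with i.i.d. entries. Let $g$ be standard normal, let $\mathcal Q$ be its tail function, and write $\langle\cdot\rangle$ for an average over independent standard normal variables. Define $u(\rho)>0$ and $\alpha(\rho)$ by
$$\rho u=(1-\rho)\langle(|g|-u)_+\rangle,\qquad \alpha(\rho)=\rho+2(1-\rho)\mathcal Q(u(\rho)).\tag{2}$$
Their result is that, if component $i$ has density $\rho_i$, the weights $u(\rho_i)$ are optimal and the compression threshold is $M/N=N^{-1}\sum_i\alpha(\rho_i)$. They suggested reading $\alpha(\rho_i)$ as the share of the observations that component $i$ requires.

For Gaussian matrices a rigorous theory is now available [2]–[6], and Gaussian thresholds extend to independent entries of equal variance [7], [8]. McCoy and Tropp [9] obtained an additive law for signals that are sparse in Haar-random bases. They analyzed a constrained program that knows the norm of each block, and asked for provably optimal weights.

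For nearly deterministic matrices, Dudeja, Sen and Lu [10] proved universality of strongly convex regression. The closest result to ours is due to Chen, Zhang, Ji, Dong and Liu [11]. They obtain the unweighted threshold for equal densities whenever the row-space projection $P$ is such that every column of $P-(M/N)I$ has $\ell_4$ norm $O(N^{-1/4})$. In particular all diagonal entries of $P$ must be asymptotically equal.

In this paper the densities and the diagonal of $P$ both vary from one component to another, and the off-diagonal entries need only be small. We determine the best performance over all weights. In general the threshold and the weights both differ from those of [1].

## II. Problem

### A. Reconstruction with an inhomogeneous matrix

Fix $\varepsilon,\gamma\in(0,1)$. All other data may depend on $N$, and $N\to\infty$. The signs $s_i=\operatorname{sgn}x_i^0$ are independent, with
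$$\mathbb P(s_i=1)=\mathbb P(s_i=-1)=\rho_i/2,\qquad \varepsilon\le\rho_i\le1-\varepsilon .$$
The magnitudes are arbitrary. We write $u_i=u(\rho_i)$, $\alpha_i=\alpha(\rho_i)$ and $\alpha_J=\sum_{i\in J}\alpha_i$.

The weights are positive and may depend on $A$ and the densities. They *succeed* if $\mathbf x^0$ is the unique solution of (1). With $\psi(s,z)=sz+(1-|s|)|z|$, this is equivalent to
$$\sum_i w_i\psi(s_i,z_i)>0\quad\text{for all non-zero }z\in\ker A.\tag{3}$$

For $D=\operatorname{diag}(d_i)$ with $d_i>0$, let $P$ be the orthogonal projection onto the row space of $AD$. Its diagonal entries $\ell_i=P_{ii}$ are the *leverage scores*, and they sum to the rank of $A$. We call the scaling $D$ *incoherent* if
$$\max_{i\ne j}|P_{ij}|\le\nu:=\exp(-(\log N)^\gamma).\tag{4}$$
A bound by any negative power of $N$ suffices. Weights $w_i$ for $A$ are equivalent to weights $w_id_i$ for $AD$.

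We prove three results.

1. At an incoherent scaling, $\ell_i\ge\alpha_i+\varepsilon$ for all $i$ implies success with explicit weights, and $\ell_i\le\alpha_i-\varepsilon$ for all $i$ implies failure with all weights (Theorem 1).
2. The first leverage condition can be met, with some margin, exactly when $\operatorname{rank}A_J>\alpha_J$ for all sets $J$ of columns. If some $J$ has $\operatorname{rank}A_J<\alpha_J$, the second can be met on a set of columns (Theorem 2).
3. For independent entries with a variance profile whose rows are repeated, incoherence holds automatically, and the optimal threshold depends only on the zero pattern of the profile (Theorem 3).

## III. Analysis for w-$\ell_1$ minimization

### A. Overview

Success is certified by a vector in the row space, and failure by a vector in the null space. As in [11], both come from one statement about vectors with prescribed statistics in a subspace.

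Constants $c,C>0$ do not depend on $N$ or on the component. For a function $V(g,\omega)$, a prime denotes the derivative in $g$. For $\tau>0$ put
$$V^\tau(y)=\langle V(e^{-\tau}y+\sqrt{1-e^{-2\tau}}\,\tilde y)\rangle,$$
where the average is over $\tilde y\in\mathbb R^2$.

**Proposition 1.** *Let $P$ be an orthogonal projection satisfying (4). Let $V_j:\mathbb R^2\to\mathbb R$ be odd and $C$-Lipschitz in $g$, with $|V_j|\le C$ or $|V_j-g|\le C$. Suppose that $\langle V_j'\rangle\ge c$ and*
$$\langle V_j'\rangle^2\ge(1-\ell_j+c)\max\{\langle V_j^2\rangle,\langle V_j'^2\rangle\}.\tag{5}$$
*Fix $\tau>0$ and put $k_j=(\ell_j/\langle(V_j^\tau)^2\rangle)^{1/2}$. Then there are a standard Gaussian vector $\omega$ and random vectors $H$ and $v\in\operatorname{ran}P$ such that, in probability:*

*(i) $\max_j|v_j-k_jV_j^\tau(H_j,\omega_j)|\to0$;*

*(ii) $\sum_j\pi_j\big(\varphi_j(H_j,\omega_j)-\langle\varphi_j\rangle\big)\to0$, for all deterministic $0\le\pi_j\le\sqrt\nu$ with $\sum_j\pi_j\le1$ and all $C^2$ functions $\varphi_j$ whose first and second derivatives are uniformly $O(1+|g|+|\omega|)$.*

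The construction is a message passing recursion without a memory term, as in [10]. It uses the row-normalized matrix $B$ formed from $P-\operatorname{diag}(\ell_j)$. Condition (4) controls the entries of $BB^{\mathsf T}$, but not those of $B\Sigma B^{\mathsf T}$ for a non-constant diagonal $\Sigma$, and such matrices would arise as covariances in an inhomogeneous problem. We therefore design the recursion to have the same covariances at every component. Its orthogonal increments resemble those of [12].

### B. Matching the covariances

Consider independent standard normal *noise variables* $\omega,\omega',\xi^1,\dots,\xi^T$ and *field variables* $g^1,\dots,g^T$.

**Lemma 1.** *Let $f(g,\omega,\omega')$ be odd, with $\langle f^2\rangle=1$, $\langle gf\rangle=0$ and $\langle f'^2\rangle\le1-2c_0$, where $c_0>0$. Suppose that its Hermite terms of degree above $m$ have total squared norm at most $Ce^{-cm}$. Put*
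$$\theta=1-c_0,\qquad\beta_t^2=\theta^{t-1}-\theta^t\ \ (t<T),\qquad\beta_T^2=\theta^{T-1},\qquad g=\sum_t\beta_tg^t .$$
*There are integers $n_1<n_2<\cdots$, depending only on the constants and satisfying $\log n_t=O(\log^2(t+1))$, with the following property. Give each noise variable size $1$ and give $g^s$ size $n_s$. Then there are orthonormal odd polynomials $p_1,\dots,p_T$ such that*
$$\Big\langle\Big(f-\sum_t\beta_tp_t\Big)^2\Big\rangle=2\theta^{T-1},$$
*and every Hermite monomial of $p_t$ has total size at most $n_t$ and is not a single field variable. In particular $p_t$ involves $g^s$ only for $s<t$.*

*Proof.* Let $n_0=1$ and $n_t=n_{t-1}+C_1t\,n_{t'}$, where $t'=t-1$ for $t\le t_0$ and $t'=\lfloor2t/3\rfloor$ for $t>t_0$. The integers $t_0,C_1$ are chosen below. For $t>t_0$ we have $n_t\le n_{t_0}+C_1t^2n_{\lfloor2t/3\rfloor}$, which gives the growth bound.

Draw a normalized Hermite monomial of $f$ with probability equal to its squared coefficient. By the addition formula for Hermite polynomials, its size is distributed as $l+n_{t_1}+\dots+n_{t_k}$. Here $k$ is the degree in $g$, $l$ is the degree in $(\omega,\omega')$, and the $t_r$ are independent with law $(\beta_t^2)$. Also $\mathbb Ek=\langle f'^2\rangle$.

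Let $t<T$. The size can exceed $n_t$ only if $k+l>C_1t$, or some $t_r\ge t$, or two of the $t_r$ lie in $(t',t-1]$. The probability of this is at most
$$Ce^{-cC_1t}+(1-2c_0)\theta^{t-1}+\mathbf 1_{t>t_0}\,\theta^{2t'}\,\mathbb Ek^2\le\theta^t,$$
once $t_0$ and $C_1$ are large. Thus the part $f_t$ of $f$ of size at most $n_t$ has $\langle f_t^2\rangle\ge1-\theta^t$.

Suppose that $p_s$ has been chosen for $s<t$, with $\langle p_sf\rangle=\beta_s$. Then $r=f_t-\sum_{s<t}\beta_sp_s$ is orthogonal to these $p_s$, and
$$\langle rf\rangle=\langle r^2\rangle=\langle f_t^2\rangle-(1-\theta^{t-1})\ge\beta_t^2 .$$
Set
$$p_t=\frac{\beta_t}{\langle r^2\rangle}\,r+\Big(1-\frac{\beta_t^2}{\langle r^2\rangle}\Big)^{1/2}\xi^t .$$
This polynomial has norm one, is orthogonal to the earlier ones, and satisfies $\langle p_tf\rangle=\beta_t$. Finally take $p_T=\xi^T$. ∎

### C. The tree expansion

Let $B$ be an $N\times N$ matrix with unit rows and $\|B\|\le C$, such that all entries of $B$ and of $BB^{\mathsf T}-I$ are $O(\nu)$. For each site $j\in\{1,\dots,N\}$, let $p_{j,t}$ be given by Lemma 1 for a function $f_j$, with common constants.

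Choose $T=O(\log\log N)$ so that $\theta^{T-1}\le(\log N)^{-2}$. Then $n_T=(\log N)^{o(1)}$. The letter $K$ denotes any quantity bounded by $\exp((\log N)^{o(1)})$, so $K\nu^c\to0$ for every $c>0$.

Attach to each noise variable $a$ an independent standard Gaussian vector $Z^a\in\mathbb R^N$. The Wick product of polynomials in these vectors multiplies Hermite monomials as though they were ordinary monomials. Write a polynomial in the noise and field variables as
$$q=\sum_m\sum_{a_1,\dots,a_m}\hat q(a_1,\dots,a_m)\,{:}a_1\cdots a_m{:}\,,$$
where $\hat q$ is symmetric and ${:}a_1\cdots a_m{:}$ is the monic Hermite monomial. Let $q(Z_j)$ be its ordinary value at $Z_j=(Z_j^a)_a$. Let $q^\diamond(Z_j)$ be obtained by replacing each Hermite monomial with the Wick product of $Z_j^{a_1},\dots,Z_j^{a_m}$. The vectors of the field variables are defined recursively by
$$Z_i^{g^t}=\sum_jB_{ij}\,p_{j,t}^\diamond(Z_j).\tag{6}$$

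Expanding (6) gives a sum over labelled plane trees. A vertex carries a site, a coefficient, and an odd number of *slots*, one for each factor of a monomial. A slot with a noise label is a leaf. A slot with label $g^t$ is an edge, carrying $B$, to a child vertex whose site is summed. The leaves are Wick multiplied, and there are at most $n_T$ of them. A vertex with only one slot ends in a leaf. Every $Z^a$ is odd in the noise, and hence centred.

Call a family $q=(q_j)$ *admissible* if the $q_j$ are odd polynomials of norm at most $C$ and degree $(\log N)^{o(1)}$, with no Hermite term equal to a single field variable. Write $q(Z)$ and $q^\diamond(Z)$ for the vectors of their values.

The next estimate is a variant of the graph bounds in [13].

**Lemma 2.** *Let $v_0v_1\dots v_m$ be a word in which some letter is repeated and each of $v_1,\dots,v_{m-1}$ occurs at least twice. Let $B_1,\dots,B_m$ have norm at most $C$, where $C\ge1$, and entries at most $\nu_1$ in modulus. For unit vectors $b,\tilde b$ and functions $|\chi_v|\le1$,*
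$$\Big|\sum_{j}b_{j(v_0)}\tilde b_{j(v_m)}\prod_v\chi_v(j(v))\prod_{r=1}^m(B_r)_{j(v_{r-1})j(v_r)}\Big|\le C^m\nu_1,$$
*where $j$ ranges over all maps from letters to sites.*

*Proof.* At position $r$, keep one tensor factor $\mathbb R^N$ for each letter that occurs both at a position $\le r$ and at a position $\ge r$. The sum is then a matrix element of a product of $m$ operators and of diagonal contractions given by the $\chi_v$.

Step $r$ may drop the factor of $v_{r-1}$ and may add the factor of $v_r$. If it does both, its norm is $\|B_r\|$. If it does one of these, its norm is the largest row or column norm of $B_r$. If it does neither, it multiplies by entries of $B_r$, and its norm is at most $\nu_1$.

Take the first $r$ at which $v_r$ repeats an earlier letter. Either $v_{r-1}=v_r$, or $v_{r-1}$ is an interior letter at its first occurrence and so occurs again. In both cases step $r$ neither drops nor adds a factor. ∎

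**Lemma 3.** *For all variables $a,b$ and all admissible $q,\tilde q$:*

*(a) $\operatorname{Cov}(Z^a,Z^b)=\delta_{ab}I+E^{ab}$, where $\|E^{ab}\|\le C$ and all entries of $E^{ab}$ are at most $K\nu$ in modulus;*

*(b) $\|\operatorname{Cov}(q^\diamond(Z),\tilde q^\diamond(Z))-\operatorname{diag}\langle q_j\tilde q_j\rangle\|\le K\nu$;*

*(c) $\|\operatorname{Cov}(q(Z)-q^\diamond(Z))\|\le K\nu$.*

*Proof.* Suppose that (a) holds, with entry bound $\nu_1\ge\nu$, for the variables occurring in $q$ and $\tilde q$. We prove (b) and (c) with bound $K\nu_1$.

This suffices for an induction on $t$. Indeed $\langle p_{j,s}p_{j,t}\rangle=\delta_{st}$ at every site, so (b) gives
$$\operatorname{Cov}(Z^{g^s},Z^{g^t})=\delta_{st}BB^{\mathsf T}+O(K\nu_1)$$
in operator norm. The covariance of a field with a noise vector is $B$ times a bounded diagonal matrix. After $T$ steps the accumulated factor is still of size $K$.

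The linear Hermite terms of $q,\tilde q$ involve only noise. They satisfy (b) exactly, are uncorrelated with the other Wick terms, and cancel in (c). We may therefore assume that all terms have degree at least three. We prove the estimate in (b) with either evaluation, ordinary or Wick, on each side. Part (c) then follows by expanding the covariance.

*Reduction to skeletons.* Each side is a sum of trees below a top vertex. For ordinary evaluation, first replace the top Hermite monomial by the plain product of its factors. By Wick's formula the covariance is a sum over pairings of the leaves. No pair lies below a single top slot, and no pair lies within a Wick-evaluated side.

Disregard the slots of one-slot vertices below the top, so that a slot is determined by the set of leaves under it. Call two slots *twins* if the pairing maps the leaves of one onto the leaves of the other. Every leaf lies under a slot that has a twin. The highest such slots are twinned with one another, and they partition the leaves.

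Cut the trees at these slots and join twins by *links*. We call the result a skeleton. Each of its vertices has an odd number, at least three, of slots, and no two uncut slots are twins. For a fixed skeleton, the sum over everything below a link with labels $a,b$ is exactly $\operatorname{Cov}(Z^a,Z^b)$. Split each link into an *identity link* $\delta_{ab}I$ and an *error link* $E^{ab}$.

Now restore the top Hermite monomials, using
$${:}a_1\cdots a_m{:}=\sum_{\mathcal M}(-1)^{|\mathcal M|}\prod_{\{r,r'\}\in\mathcal M}\delta_{a_ra_{r'}}\prod_{r\text{ unmatched}}a_r ,$$
where $\mathcal M$ ranges over partial matchings. By inclusion–exclusion, this removes exactly the skeletons with an identity link from a top vertex to itself. Hence no identity link is a loop. The number of skeletons is at most $K$, and each has $(\log N)^{o(1)}$ edges.

*Estimate of a skeleton.* The skeletons in which all slots of the two top vertices are joined to each other by identity links sum to $\operatorname{diag}\langle q_j\tilde q_j\rangle$. Consider any other skeleton, and contract its identity links. Give each top vertex an external half-edge as its parent edge.

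The resulting graph is connected, since each side has an odd number of cut slots. All its degrees are even, and all its edges carry bounded matrices with entries $O(\nu_1)$.

Suppose that a contracted vertex has degree two. Every original vertex in it contributes its parent edge, and no identity link is a loop. It therefore consists of exactly two original vertices, with all their slots linked to each other. One of the two is a top vertex, since otherwise their parent slots would be twins. Thus degree two occurs only at a top vertex. It cannot occur at both: the top vertices would then have no children, and we would be in the case already summed.

An Euler trail from one top vertex to the other visits each vertex half as often as its degree. It therefore spells a word to which Lemma 2 applies, and the skeleton has operator norm at most $K\nu_1$. ∎

We use three standard facts about functions of independent standard normal variables [14], [15]. Here $\|\cdot\|_\lambda$ is the $L^\lambda$ norm and $\lambda\ge2$.

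- **(G1)** $\|X-\mathbb EX\|_\lambda\le C\sqrt\lambda\,\big\||\nabla X|\big\|_\lambda$.
- **(G2)** $\|X\|_\lambda\le\lambda^{m/2}\|X\|_2$ for polynomials of degree $m$.
- **(G3)** For centred polynomials let $\Gamma(X,\tilde X)=-\nabla X\cdot\nabla\mathcal L^{-1}\tilde X$, where $\mathcal L$ is the Ornstein–Uhlenbeck generator. Then $\mathbb E[\tilde X\varphi(X_1,\dots,X_k)]=\sum_a\mathbb E[\partial_a\varphi\,\Gamma(X_a,\tilde X)]$. In particular $\|X\|_\lambda^2\le\lambda\|\Gamma(X,X)\|_{\lambda/2}$ for even $\lambda$.

**Lemma 4.** *(a) Let each of $X,\tilde X$ be a noise coordinate or a coordinate of $Bq^\diamond(Z)$ for some admissible $q$. Then $\|\Gamma(X,\tilde X)-\mathbb EX\tilde X\|_2\le K\nu$.*

*(b) The Jacobian of each $Z^a$ with respect to the noise has operator norm at most $K$ in $L^\lambda$, for $\lambda\le(\log N)^2$.*

*Proof.* (a) Consider the coefficient tensor $h$ of one tree in $X$, indexed by its leaves. Suppose that the edges and leaves are oriented so that every vertex has an incoming and an outgoing one. A vertex then acts as an operator whose norm is its largest coefficient in modulus, and the tree is a composition of these operators and copies of $B$ or $B^{\mathsf T}$. Taking the row of $B$ as the only input gives $\|h\|_2\le K$.

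Now divide the leaves into non-empty sets of inputs and outputs. The root has at least three slots, so some input and some output lie under different slots. Orient the path between these two leaves. Whenever a vertex has not been reached but its parent has, orient a path from the parent through it to a leaf, in the direction required by that leaf. Every vertex now has an incoming and an outgoing edge. The coefficient at the root contains an entry of $B$. Hence $h$, as a matrix from inputs to outputs, has norm at most $K\nu$.

Both bounds survive summation over trees and symmetrization. By the product formula for Wiener chaos [14], $\Gamma(X,\tilde X)$ is a combination, with coefficients at most $K$, of chaoses whose kernels are contractions of two such tensors over at least one index. In each non-constant term one tensor is only partly contracted, so that term has norm at most $K\nu$.

(b) The Wick product of the leaves is the average of their ordinary product after an independent imaginary standard normal variable is added to each noise coordinate. For ordinary products, the Jacobian of a tree is a sum over its leaves. Each summand is a product of $O(n_T)$ matrices, each either $B$ or diagonal. The diagonal entries are coefficients or values of subtrees. By the bound on $\|h\|_2$ and (G2), their moments of order $(\log N)^{O(1)}$ are at most $K$, and the same holds for their maxima over sites. Hölder's and Jensen's inequalities finish the proof. ∎

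### D. Proof of Proposition 1

Condition (5) implies $\ell_j\ge c$. We first reduce to the case where $1-\ell_j$ is also bounded below. Let $\bar\ell$ be the mean leverage score. By concentration of Haar measure, there is an orthogonal $O$ such that the entries of $OP$ and of $OPO^{\mathsf T}-\bar\ell I$ are $O(N^{-1/3})$. For $t^2=c/2$, the projection onto $\{(v,tOv):v\in\operatorname{ran}P\}$ is
$$\frac1{1+t^2}\begin{pmatrix}P&tPO^{\mathsf T}\\ tOP&t^2OPO^{\mathsf T}\end{pmatrix}.$$
Its off-diagonal entries are $O(\nu)$, and its diagonal is bounded away from $0$ and $1$. With $V_j=g$ at the new sites, (5) holds with a smaller $c$. The conclusion for this projection, restricted to the first $N$ sites and multiplied by $\sqrt{1+t^2}$, is the conclusion for $P$.

Put $\sigma_j^2=\ell_j(1-\ell_j)$ and $B_{ij}=P_{ij}\mathbf 1_{i\ne j}/\sigma_i$. Since $P^2=P$, the rows of $B$ have unit norm and
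$$(BB^{\mathsf T})_{ij}=\frac{(1-\ell_i-\ell_j)P_{ij}}{\sigma_i\sigma_j}\qquad(i\ne j).$$
Thus $B$ is as in Section III-C.

Smoothing multiplies $\langle V_j'\rangle$ by $e^{-\tau}$. It multiplies each of $\langle V_j^2\rangle$ and $\langle V_j'^2\rangle$ by at most $e^{-2\tau}$, the first because $V_j$ is odd. So $V_j^\tau$ also satisfies (5), and $\zeta_j=\sigma_j/(k_j\langle(V_j^\tau)'\rangle)$ lies in $(0,1)$. Define
$$F_j=k_jV_j^\tau\Big(\zeta_jg+\sqrt{1-\zeta_j^2}\,\omega',\ \omega\Big),\qquad f_j=\frac{F_j-\sigma_jg}{\ell_j}.$$
Then $\langle F_j^2\rangle=\ell_j$ and $\langle gF_j\rangle=\langle F_j'\rangle=\sigma_j$. Hence $\langle f_j^2\rangle=1$, $\langle gf_j\rangle=0$, and by (5)
$$\langle f_j'^2\rangle\le\frac{1-\ell_j}{\ell_j}\Big(\frac1{1-\ell_j+c}-1\Big)\le1-c .$$
Because of the smoothing, the degree-$m$ part of $f_j$ has norm $O(e^{-\tau m})$, and its derivatives of orders one to three are bounded. Lemma 1 therefore applies.

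Run the recursion (6), and let $\omega,\omega'$ also denote the corresponding noise vectors. Set
$$G=\sum_t\beta_tZ^{g^t},\qquad Y_j=(G_j,\omega_j,\omega_j'),\qquad H_j=\zeta_jG_j+\sqrt{1-\zeta_j^2}\,\omega_j' .$$
Let $\lambda=2\lceil\log N\rceil$. By Lemma 4(b), the Jacobian of $(Y_j)_j$ has operator norm at most $K_0$ in $L^{2\lambda}$, for some $K_0\ge1$ of size $K$.

Let $\varphi_j:\mathbb R^3\to\mathbb R$ have first and second derivatives bounded by $K(1+|y|)^m$, where $m=(\log N)^{o(1)}$. With $\tilde Y$ an independent standard Gaussian vector, (G3) gives
$$\mathbb E\varphi_j(Y_j)-\langle\varphi_j\rangle=\frac12\int_0^1\sum_{a,b}\mathbb E\Big[\partial_{ab}\varphi_j(\sqrt t\,Y_j+\sqrt{1-t}\,\tilde Y)\big(\Gamma(Y_j^a,Y_j^b)-\delta_{ab}\big)\Big]dt .$$
This is $O(K\nu)$ by Lemma 3(a), Lemma 4(a) and (G2). Using (G1) for the fluctuations, we obtain, for $\pi_j\ge0$ with $\sum_j\pi_j\le1$,
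$$\Big\|\sum_j\pi_j\big(\varphi_j(Y_j)-\langle\varphi_j\rangle\big)\Big\|_\lambda\le K\big(\nu+\max_j\sqrt{\pi_j}\big).\tag{7}$$
This proves (ii).

For (i), put $x_j=f_j(Y_j)$ and $v=Px$. Then
$$v_j-F_j(Y_j)=\sigma_j(Bx-G)_j .$$
Since $N^{1/\lambda}$ is bounded, it is enough to show that $\|(Bx-G)_i\|_\lambda\to0$ uniformly in $i$.

Let $q_j$ be the Hermite truncation of $f_j$ at a degree $m_*$, and put $e_j=f_j-q_j$. We can choose $m_*=(\log N)^{o(1)}$ so that
$$\langle e_j^2\rangle+\langle|\nabla e_j|^2\rangle\le(K_0\log N)^{-2}.$$
With $\tilde q_j=q_j-\sum_t\beta_tp_{j,t}$, we have
$$Bx-G=B\tilde q^\diamond(Z)+B\big(q(Z)-q^\diamond(Z)\big)+B\big(e_j(Y_j)\big)_j .$$

By Lemmas 1 and 3(b), a coordinate $X$ of the first term has variance $O((\log N)^{-2})$. Lemma 4(a), (G2) and (G3) give $\|X\|_\lambda^2\le\lambda(\mathbb EX^2+K\nu)\to0$.

A coordinate of the second term has $L^\lambda$ norm at most $K\sqrt\nu$, by Lemma 3(c) and (G2).

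The third term is odd in the noise, hence centred. By (G1), Hölder's inequality and (7) with $\pi_j=B_{ij}^2$, its $i$th coordinate has squared $L^\lambda$ norm at most
$$C\lambda K_0^2\Big\|\sum_jB_{ij}^2|\nabla e_j(Y_j)|^2\Big\|_\lambda\le C\lambda K_0^2\big((K_0\log N)^{-2}+K\nu\big)\to0 .\qquad\blacksquare$$

### E. Stability under thinning

Proposition 1 gives only an approximate certificate. A small reduction of the densities converts it into exact recovery. Thinning is used for a similar purpose in [11].

For a subspace $\mathcal K\subset\mathbb R^N$ and a sign vector $s$ with support $S$, let
$$\Delta(s)=\max\{s\cdot z-\|z_{S^c}\|_1:\ z\in\mathcal K,\ \|z\|_1\le1\}\in[0,1].$$

**Lemma 5.** *Let $s$ and $s'$ have independent symmetric components, with densities $\rho_i$ and $\rho_i+\eta$. With probability at least $1-3\eta^{-2}\mathbb E\Delta(s')$, every non-zero $z\in\mathcal K$ satisfies $\sum_i\psi(s_i,z_i)>0$.*

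*Proof.* Couple the vectors by $s_i=(1-b_i)s_i'$, where the $b_i$ are independent Bernoulli variables with means $\eta_i=\eta/(\rho_i+\eta)\ge\eta$. All maxima below are over the unit $\ell_1$ ball of $\mathcal K$.

Given $s$, each $s_i'$ with $i\notin S$ is symmetric, and is non-zero with probability at least $\eta$. By Jensen's inequality,
$$\Delta_1=\max_z\{s\cdot z-(1-\eta)\|z_{S^c}\|_1\}$$
has mean at most $\mathbb E\Delta(s')$.

Next condition on the support $S'$ of $s'$. We have
$$\Delta_2:=\max_z\{\eta\|z_S\|_1-\|z_{S^c}\|_1\}\le\max_z\Big\{\sum_{i\in S'}(\eta_i-b_i)|z_i|-\|z_{S'^c}\|_1\Big\}.$$
The variables $\eta_i-b_i$ are centred and lie in $[-1,1]$. By convexity, replacing them with the signs $s_i'$ does not decrease the expectation. Nor does replacing $|z_i|$ with $z_i$, one index at a time, because for any bounded function $\phi$,
$$\sup(\phi+|z_i|)+\sup(\phi-|z_i|)\le\sup(\phi+z_i)+\sup(\phi-z_i).$$
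This is the contraction argument of [15]. Hence $\mathbb E\Delta_2\le\mathbb E\Delta(s')$.

If the conclusion fails, some $z\in\mathcal K$ with $\|z\|_1=1$ has $s\cdot z\ge m:=\|z_{S^c}\|_1$. Then $\Delta_1\ge\eta m$ and $\Delta_2\ge\eta-2m$, so $2\Delta_1/\eta+\Delta_2\ge\eta$. Both variables are non-negative, and Markov's inequality applies. ∎

## IV. Main results

### A. Threshold conditions

**Theorem 1.** *Let $A$ be deterministic, and let $D$ be an incoherent scaling with leverage scores $\ell_i$.*

*(a) If $\ell_i\ge\alpha_i+\varepsilon$ for all $i$, then the weights*
$$w_i=\frac{u_i}{d_i}\sqrt{\frac{\ell_i}{1-\alpha_i}}\tag{8}$$
*succeed with probability tending to one. So do weights that differ from these by factors uniformly $1+o(1)$.*

*(b) If $\ell_i\le\alpha_i-\varepsilon$ for all $i$, then $\sup_w\mathbb P(w\text{ succeeds})\to0$, where the supremum is over all positive weights.*

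*Proof.* Let $s_\rho(\omega)=\operatorname{sgn}(\omega)\mathbf 1\{2\mathcal Q(|\omega|)<\rho\}$. We split $g$ into a clipped part and a remainder, as in [11]:
$$\Phi_{\rho,u}(g,\omega)=\begin{cases}u\,s_\rho(\omega),&s_\rho(\omega)\ne0,\\ \max(-u,\min(g,u)),&s_\rho(\omega)=0,\end{cases}\qquad R_{\rho,u}=g-\Phi_{\rho,u}.$$
Put
$$\mu(\rho,u)=\langle\psi(s_\rho,R_{\rho,u})\rangle=-\rho u+(1-\rho)\langle(|g|-u)_+\rangle .$$
Then $\langle\Phi R\rangle=u\mu$, which vanishes at $u=u(\rho)$. At this value, Gaussian integration by parts gives
$$\langle\Phi'\rangle=\langle\Phi'^2\rangle=\langle\Phi^2\rangle=1-\alpha(\rho),\qquad\langle R'\rangle=\langle R'^2\rangle=\langle R^2\rangle=\alpha(\rho).\tag{9}$$
All estimates below are uniform in $j$, since the parameters range over a compact set.

(a) Fix a small $\eta>0$. The ratio
$$\langle\Phi_{\rho,u}^2\rangle/u^2=\rho+(1-\rho)\langle\min(g^2/u^2,1)\rangle$$
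is smooth and has a negative derivative in $u$. So there is $\tilde u_j=u_j+O(\eta)$ such that $V_j=\Phi_{\rho_j+2\eta,\tilde u_j}$ satisfies $\langle V_j^2\rangle/\tilde u_j^2=(1-\alpha_j)/u_j^2$. By (9) and continuity, (5) holds when $\eta$ is small.

Apply Proposition 1 and put $s_j'=s_{\rho_j+\eta}(\omega_j)$. We have $|V_j^\tau|\le\tilde u_j$ everywhere. As $\tau\to0$, we have $k_j\tilde u_j\to w_jd_j$ with $w_j$ as in (8). Also $V_j^\tau\to\tilde u_js_{\rho_j+\eta}$ uniformly on the set where $s_{\rho_j+\eta}\ne0$, since this set is at positive distance from the set where $s_{\rho_j+2\eta}=0$.

Given $\delta>0$, we can therefore fix $\tau$ so that, with probability tending to one, $v_j/(w_jd_j)$ is within $\delta$ of $s_j'$ on the support of $s'$, and within $\delta$ of $[-1,1]$ elsewhere. Factors $1+o(1)$ in the weights do not affect this. This vector is orthogonal to
$$\mathcal K=\{(w_jd_jz_j)_j:z\in\ker P\},$$
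so $\Delta(s')\le\delta$. The law of $\Delta(s')$ does not depend on $\tau$, and hence $\mathbb E\Delta(s')\to0$. Lemma 5 now gives (3).

(b) Take any sequence of weights, and put $\tilde w_j=w_jd_j$ and $P^\perp=I-P$. By (9), for small $\eta>0$ Proposition 1 applies to $P^\perp$ and $V_j=R_{\rho_j,u_j+\eta}$. It gives $v\in\ker P$. Realize the source signs as $s_j=s_{\rho_j}(\omega_j)$.

We have $\mu(\rho_j,u_j+\eta)\le-\varepsilon\eta$. So for small $\tau$ there are functions $\varphi_j\ge\psi(s_{\rho_j},k_jV_j^\tau)$, allowed in (ii), with $\langle\varphi_j\rangle\le-c$. To obtain them, replace $s_{\rho_j}$ in $\psi$ by a smooth approximation of the same sign and smaller modulus, and replace $|z|$ by $\sqrt{z^2+\delta^2}$. Neither change decreases $\psi$.

The largest weights need separate treatment. Let $U$ index the $m=\lceil\nu^{-1/2}\rceil$ largest $\tilde w_j$, and let $w_*$ be the smallest of these. By (i) and (ii), $\|v_U\|_1\le Cm$ with probability tending to one. The matrix $P^\perp_{UU}$ has diagonal at least $\varepsilon$ and off-diagonal absolute row sums at most $m\nu\to0$. Therefore
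$$z=v-P^\perp_{\cdot U}(P^\perp_{UU})^{-1}(s_U+v_U)$$
lies in $\ker P$, equals $-s$ on $U$, and differs from $v$ by $O(m\nu)$ at every other site.

Put $\Omega=mw_*+\sum_{j\notin U}\tilde w_j$. For $j\notin U$ put $\pi_j=\tilde w_j/\Omega\le1/m$. With probability tending to one, at least $\varepsilon m/2$ of the signs on $U$ are non-zero. By (i) and (ii),
$$\frac1\Omega\sum_j\tilde w_j\psi(s_j,z_j)\le-\frac\varepsilon2\,\frac{mw_*}\Omega-c\sum_{j\notin U}\pi_j+o_{\mathbb P}(1)\le-\min(\varepsilon/2,c)+o_{\mathbb P}(1).$$
Thus (3) fails with probability tending to one. ∎

The theorem holds along arbitrary sequences, so it can be applied conditionally on a random matrix independent of the source. The hypothesis of [11] gives (4) and $\ell_i=M/N+o(1)$ with $D=I$. The real case of their threshold is therefore the homogeneous case of Theorem 1.

### B. Optimization by weight selection

By (8), selecting weights amounts to selecting a scaling, which distributes leverage among the components. The best distribution is described by
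$$\kappa(A)=\min_{J\ne\emptyset}\frac{\operatorname{rank}A_J}{\alpha_J},\tag{10}$$
where $A_J$ consists of the columns in $J$. The scaling argument below is that of Barthe [16].

**Theorem 2.** *Let $A$ have no zero column, and write $\kappa=\kappa(A)$.*

*(a) For every $\kappa'<\kappa$, and for no $\kappa'>\kappa$, some scaling of $A$ has $\ell_i\ge\kappa'\alpha_i$ for all $i$. If $\kappa'\ge1+\varepsilon$ and such a scaling is incoherent, the weights (8) succeed with probability tending to one.*

*(b) Let $J$ be an inclusion-minimal minimizer in (10). Some scaling of $A_J$ has $\ell_i=\kappa\alpha_i$ for all $i\in J$. If $\kappa\le1-\varepsilon$, $|J|\to\infty$ and this scaling is incoherent, every choice of weights for $A$ fails with probability tending to one.*

*Proof.* Every scaling has $\sum_{i\in J}\ell_i\le\operatorname{rank}A_J$, which excludes $\kappa'>\kappa$.

We may assume that $A$ has full row rank. Let $\Psi(x)=\log\det(A\operatorname{diag}(e^{x_i})A^{\mathsf T})$. Then $\partial_i\Psi$ is the leverage score for $d_i=e^{x_i/2}$. Expand the determinant by the Cauchy–Binet formula, and keep only the basis chosen greedily in decreasing order of $x_i$. For $x\ge0$ this gives
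$$\Psi(x)-\kappa'\sum_i\alpha_ix_i\ge\int_0^\infty\big(\operatorname{rank}A_{J_t}-\kappa'\alpha_{J_t}\big)\,dt-C_A,\qquad J_t=\{i:x_i>t\}.\tag{11}$$
For $\kappa'<\kappa$ the left side therefore attains a minimum on $x\ge0$. Its partial derivatives there are non-negative, as required in (a).

For (b), use $A_J$ and $\kappa'=\kappa$. The left side of (11) is now invariant under adding a constant to $x$. When $\min_ix_i=0$, each non-empty $J_t$ is a proper subset of $J$ and contributes a positive integrand. So a global minimum exists, and the gradient vanishes there.

The claims about reconstruction follow from Theorem 1, since $\alpha_i\ge\varepsilon$ and a null vector of $A_J$ extends by zeros to a null vector of $A$. ∎

If the columns are in general position, then $\operatorname{rank}A_J=\min(|J|,M)$. In that case $\kappa>1$ is equivalent to $M>\sum_i\alpha_i$, which is the condition of [1].

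## V. Two examples

### A. Unions of bases and frames

**Corollary 1.** *Let $A=[A_1\ \cdots\ A_L]$, where $A_b$ has $N_b$ unit columns and $A_bA_b^{\mathsf T}=(N_b/M)I$. Suppose that distinct columns of $A$ have inner products at most $\nu$ in modulus, and that block $b$ has density $\rho_b$. If $M\ge(1+\varepsilon)\sum_bN_b\alpha(\rho_b)$, the weights*
$$w_b=\frac{u(\rho_b)}{\sqrt{1-\alpha(\rho_b)}}\tag{12}$$
*succeed with probability tending to one. If $M\le(1-\varepsilon)\sum_bN_b\alpha(\rho_b)$, every choice of weights fails with probability tending to one.*

*Proof.* Choose $\ell_b>0$ with $\sum_bN_b\ell_b=M$, and put $d_b=\sqrt{\ell_b}\le1$. Then $AD$ has orthonormal rows, so $P=DA^{\mathsf T}AD$ is incoherent and has diagonal $\ell_b$. Take $\ell_b$ proportional to $\alpha(\rho_b)$ and apply Theorem 1. ∎

For the identity and a normalized Hadamard matrix, for example, the boundary is $\alpha(\rho_1)+\alpha(\rho_2)=1$. Formula (12) answers the question of [9] for $\ell_1$ penalties and complete observations, and it does so for deterministic bases.

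The factor that distinguishes (12) from the i.i.d. weights cannot be dropped.

**Corollary 2.** *There are densities $\rho_1,\rho_2$ such that, for any two orthonormal bases as in Corollary 1, the weights (12) succeed and the weights $u(\rho_b)$ fail, each with probability tending to one.*

*Proof.* Start from densities with $\alpha_1+\alpha_2=1$ and $\alpha_2>4/5$. Choose $2<r'<r<\sqrt{\alpha_2/\alpha_1}$. For small $t>0$, use the scaling above with
$$\ell_1=\alpha_1-r't,\qquad\ell_2=\alpha_2+r't.$$
Use the remainders $R_b$ with levels $u_1+t/(u_1\alpha_1)$ and $u_2-rt/(u_2\alpha_2)$.

At $u=u(\rho)$, the $u$-derivatives of $\langle R'\rangle=\langle R'^2\rangle$, of $\langle R^2\rangle$ and of $\mu$ are $-u\alpha$, $0$ and $-\alpha$. Up to $O(t^2)$, the ratio $\langle R_b'\rangle^2/\max\{\langle R_b^2\rangle,\langle R_b'^2\rangle\}$ is therefore $\alpha_1-2t$ in the first block and $\alpha_2+rt$ in the second. It exceeds $\ell_b$, so Proposition 1 applies to $P^\perp$.

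As $\tau\to0$, the sum $\sum_bu_bd_bk_b\mu_b$ tends to
$$(r\sqrt{\alpha_1}-\sqrt{\alpha_2})\,t+O(t^2)<0 .$$
Apply (i) and (ii), with $\pi_j=1/N$ and smooth majorants as in Theorem 1(b). The resulting null vector violates (3) for the weights $u(\rho_b)$.

These inequalities are strict, so they persist when both densities are lowered slightly. Then $\alpha_1+\alpha_2<1$, and Corollary 1 applies. ∎

### B. Independent entries with a variance profile

Let $A_{ai}=\sqrt{W_{ai}}\,X_{ai}$ with $M\le N$. The $X_{ai}$ are i.i.d. and independent of the source, with a fixed symmetric law of unit variance and finite moments. The profile $W\ge0$ has no zero column, and each of its rows occurs at least $N^\gamma$ times. This describes a set of sensors, each taking many observations, with arbitrary gains.

Let $n(J)$ be the number of rows of $W$ that do not vanish on $J$, and put $\kappa=\min_{J\ne\emptyset}n(J)/\alpha_J$.

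**Theorem 3.** *If $\kappa\ge1+\varepsilon$, the weights (13) below, which depend only on $W$, $\varepsilon$ and the densities, succeed with probability tending to one. If $\kappa\le1-\varepsilon$, every choice of weights, even one depending on $A$, fails with probability tending to one.*

*Proof.* We first scale the profile. In the first case put $\ell_i=\alpha_i+c(1-\alpha_i)$, with $c$ so small that $(1-c)n(J)>\sum_{i\in J}\ell_i$ for all non-empty $J$. Consider
$$(1-c)\sum_a\log\Big(1+\sum_iW_{ai}e^{x_i}\Big)-\sum_i\ell_ix_i .$$
The level-set bound (11), with $n(J)$ in place of the rank, shows that this function grows in the positive part of $x$. Its last term grows in the negative part. At a minimizer set
$$\Pi_{ai}=\frac{(1-c)W_{ai}e^{x_i}}{1+\sum_jW_{aj}e^{x_j}},\qquad w_i=u_i\sqrt{\ell_i\,e^{-x_i}} .\tag{13}$$
The matrix $\Pi$ has column sums $\ell_i$ and row sums $1-\lambda_a$, where $\lambda_a\ge c$.

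In the second case restrict to a minimal minimizer $J$ and the rows that meet it. Note that $|J|\ge\alpha_J\ge n(J)\ge N^\gamma$. Put $\ell_i=\kappa\alpha_i$. As in Theorem 2(b), the function $\sum_a\log\sum_iW_{ai}e^{x_i}-\sum_i\ell_ix_i$ has a minimizer. There $\Pi_{ai}=W_{ai}e^{x_i}/\sum_jW_{aj}e^{x_j}$ has column sums $\ell_i$ and row sums one, and we set $\lambda_a=0$.

In both cases the $\ell_i$ are bounded away from one, and the repetition of rows gives $\Pi_{ai}\le N^{-\gamma}$. Put
$$Y_{ai}=\sqrt{\Pi_{ai}/(1-\ell_i)}\,X_{ai},\qquad\Lambda=\operatorname{diag}(\lambda_a).$$
Up to row scaling, $Y$ is the matrix under consideration scaled by $d_i^2=e^{x_i}/(1-\ell_i)$. By truncation and rescaling we may assume $|X_{ai}|\le2N^{\gamma/4}$.

We use the following consequence of the smallest singular value inequalities in [17], [18]. Let $\tilde Y$ have at most $N$ rows and columns, and independent centred entries bounded by $N^{-c}$. Suppose that its variances sum to $1+o(1)$ in each row and to at most $1-c$ in each column. Then $\tilde Y\tilde Y^{\mathsf T}\succeq c'I$ with probability at least $1-N^{-2}$, for a constant $c'>0$.

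In the second case, this shows that $\Lambda+YY^{\mathsf T}\succeq c'I$ with probability tending to one, also after deleting any one row or column of $Y$. In the first case the same bound is immediate. Hence
$$\mathcal G=\begin{pmatrix}\Lambda&Y\\Y^{\mathsf T}&-I\end{pmatrix}^{-1}=\begin{pmatrix}\mathcal R&\mathcal RY\\Y^{\mathsf T}\mathcal R&Y^{\mathsf T}\mathcal RY-I\end{pmatrix},\qquad\mathcal R=(\Lambda+YY^{\mathsf T})^{-1},$$
has bounded norm. So does each inverse $\mathcal G^{(k)}$ formed after deleting an index $k$.

We now use the standard resolvent argument. Let $h$ be the deleted column without its diagonal entry $h_0$. It is independent of $\mathcal G^{(k)}$, and for $l\ne k$,
$$\mathcal G_{kk}^{-1}=h_0-h^{\mathsf T}\mathcal G^{(k)}h,\qquad\mathcal G_{kl}=-\mathcal G_{kk}(\mathcal G^{(k)}h)_l,\qquad\mathcal G_{ll}=\mathcal G^{(k)}_{ll}+\mathcal G_{kk}(\mathcal G^{(k)}h)_l^2 .$$
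The variances in $h$ are $O(N^{-\gamma})$ and have bounded sum. Given a bounded $\mathcal G^{(k)}$, the linear forms and the centred quadratic form above are thus $O(N^{-\gamma/2})$ in every fixed $L^p$.

Put $\delta=N^{-\gamma/3}$ and $q_i=-\mathcal G_{ii}/(1-\ell_i)>0$. By a union bound, with probability tending to one all off-diagonal entries of $\mathcal G$ are $O(\delta)$, and
$$\frac1{\mathcal R_{aa}}=\lambda_a+\sum_i\Pi_{ai}q_i+O(\delta),\qquad\frac1{q_i}=1-\ell_i+\sum_a\Pi_{ai}\mathcal R_{aa}+O(\delta).$$
Let $\chi=\max_a|\mathcal R_{aa}-1|$. The second equation gives $|1/q_i-1|\le\ell_i\chi+O(\delta)$. By the first, $\mathcal R_{aa}$ is within $O(\delta)$ of a weighted harmonic mean of $1$ and the $1/q_i$. Thus $\chi\le\chi\max_i\ell_i+O(\delta)$, and $\chi=O(\delta)$.

The projection onto the row space of $[Y\ \Lambda^{1/2}]$ is consequently $\operatorname{diag}(\ell_i,\lambda_a)$, up to entries $O(\delta)$. In the second case, Theorem 1(b) applies to $Y$.

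In the first case, give the added columns a small constant density and apply Theorem 1(a). Restricting (3) to null vectors that vanish on those columns proves success for $A$. Since $1-\ell_i=(1-c)(1-\alpha_i)$, the weights (8) are proportional to (13), up to factors $1+o(1)$. ∎

When $W$ is constant, $e^{x_i}$ is proportional to $\ell_i$, and (13) reduces to $w_i\propto u(\rho_i)$. This recovers the weights and threshold of [1].

For an inhomogeneous case, take the source of [1] with two equal blocks of densities $0.8$ and $0.2$. Let $M_+$ observations see only the first block, $M_-$ only the second, and $M_0$ both. Whatever the non-zero gains, the region of successful reconstruction is, to three decimals,
$$\frac{M_++M_0}N>0.487,\qquad\frac{M_-+M_0}N>0.256,\qquad\frac MN>0.743 .$$
Only the last constraint appears in the i.i.d. model.

## VI. Conclusion

The quantity $\alpha(\rho_i)$ is the leverage that component $i$ needs under optimal weighting. This gives a precise form to the interpretation suggested in [1], with explicit weights and a converse valid for all weights.

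The results assume densities bounded away from $0$ and $1$. For a deterministic matrix, incoherence must be checked at the scaling that is used. We have not determined the threshold for arbitrary non-optimal weights or the width of the transition. Noise and correlated supports also remain to be treated.
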